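# Mean-Field Stochastic Linear Quadratic Optimal Control Problems: Convergence Rates of the Perturbation Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex mean-field linear quadratic (LQ) problem can be approximated by adding $\varepsilon$ times the control energy to its cost. For problems without nonhomogeneous terms, we determine how slowly the perturbed values $V_\varepsilon$ can approach the value $V$. Suppose that the coefficients are real-analytic, the first of the two Riccati equations is strongly regularly solvable, and $V$ is finite. Then $V_\varepsilon-V=O(1/\log(1/\varepsilon))$ in every dimension, however the second Riccati equation degenerates. A scalar problem with constant coefficients attains this order, and all its $\delta$-optimal controls have energy at least exponential in $1/\delta$. Neither analyticity nor strong regularity can be dropped. In particular, we give an explicit one-parameter family with constant coefficients, 13 states and 4 controls, in which strong regularity fails only at the initial time. Its finiteness and its open-loop solvability at that time are each equivalent to the convergence of a small-divisor series. For suitable parameters, the perturbed values or the perturbed controls converge more slowly than any prescribed rate.

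**AMS subject classifications.** 49N10, 93E20, 34E05, 11J70

## 1 Introduction

Fix $T>0$ and a complete probability space carrying a one-dimensional Brownian motion $W$, with augmented natural filtration $\{\mathcal F_s\}$. For $t\in[0,T)$, let $\mathcal U[t,T]$ be the Hilbert space of progressively measurable $\mathbb R^m$-valued processes with $\|u\|^2=\mathbb E\int_t^T|u|^2ds<\infty$. The $\mathbb R^n$-valued state obeys

$$
\begin{cases}
dX=\{AX+\bar A\mathbb E[X]+Bu+\bar B\mathbb E[u]\}ds+\{CX+\bar C\mathbb E[X]+Du+\bar D\mathbb E[u]\}dW,\\
X(t)=\xi,
\end{cases}\tag{1.1}
$$

where $\xi$ is $\mathcal F_t$-measurable and square-integrable. The cost is

$$
\begin{aligned}
J(t,\xi;u)=\mathbb E\Big\{&\langle GX(T),X(T)\rangle+\langle\bar G\mathbb E[X(T)],\mathbb E[X(T)]\rangle\\
&+\int_t^T\big[\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big]ds\\
&+\int_t^T\big[\langle\bar Q\mathbb E[X],\mathbb E[X]\rangle+2\langle\bar S\mathbb E[X],\mathbb E[u]\rangle+\langle\bar R\mathbb E[u],\mathbb E[u]\rangle\big]ds\Big\}.
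\end{aligned}\tag{1.2}
$$

All coefficients are deterministic and continuous. The weights $G,\bar G,Q,\bar Q,R,\bar R$ are symmetric and may be indefinite.

**Problem (MF-LQ).** Given $(t,\xi)$, minimize $J(t,\xi;\cdot)$ over $\mathcal U[t,T]$.

The infimum is denoted by $V(t,\xi)$. The problem is *finite* at $(t,\xi)$ if $V(t,\xi)>-\infty$, and *open-loop solvable* there if the infimum is attained. It has either property *at $t$* if it has it for every $\xi$.

Yong [17] solved the problem under definiteness conditions by means of two coupled Riccati equations. The first, which governs $X-\mathbb E[X]$, is

$$
\begin{cases}
\dot P+PA+A^\top P+C^\top PC+Q-(PB+C^\top PD+S^\top)\Sigma_0^{-1}(B^\top P+D^\top PC+S)=0,\\
P(T)=G,\qquad \Sigma_0=R+D^\top PD.
\end{cases}\tag{1.3}
$$

A solution is *strongly regular* on $[t,T]$ if $\Sigma_0$ is uniformly positive definite there. The second equation belongs to a deterministic LQ problem for $\mathbb E[X]$, whose weights depend on $P$.

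Building on Sun–Li–Yong [13], Sun [12] characterized uniform convexity of the cost through these two equations. For a merely convex cost, he considered

$$
V_\varepsilon(t,\xi)=\min_{u\in\mathcal U[t,T]}\big\{J(t,\xi;u)+\varepsilon\|u\|^2\big\},\qquad\varepsilon>0,\tag{1.4}
$$

and its unique minimizer $u_\varepsilon^*$. By [12, Theorem 3.2], $V_\varepsilon\to V$, the controls $u^*_\varepsilon$ form a minimizing family, and this family is bounded exactly when the problem is open-loop solvable. Sun–Wang [14] showed that the whole family then converges strongly. The method has been carried over to games [15] and to random coefficients [18], and closed-loop solvability is treated in [9].

The convergence theorems of [12, 14] give no rate. For deterministic time-invariant problems, cheap control theory leads to powers of $\varepsilon$; see Jameson–O'Malley [7]. Guerra–Sarychev [6] computed the *degree of singularity* of such problems, that is, the power of $1/\delta$ at which the norm of $\delta$-optimal controls must grow. Rates for stochastic tracking problems are studied by Nutz–Voss [10]. For abstract operators, Tikhonov regularization can be arbitrarily slow [3], but this does not tell us what (1.1)–(1.2) can produce. Three questions remain:

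(a) How fast does $V_\varepsilon$ converge if only the second Riccati equation degenerates, as in [12, Example 6.2]?

(b) Can another minimizing family do substantially better?

(c) Do constant coefficients guarantee some rate, or an algebraic test for solvability?

For analytic coefficients, we answer (a) with the bound $O(1/\log(1/\varepsilon))$, which is sharp already for $n=m=1$ and constant coefficients. No constant-rank condition is imposed. To our knowledge, the bound is new even for deterministic LQ problems with analytic coefficients. The example proving sharpness also answers (b) negatively, since its energy bound applies to every nearly optimal control. The answer to (c) is negative as well. Once $\Sigma_0$ vanishes at one instant, $P$ can oscillate quasi-periodically in $\log s$ and create small divisors in the problem for the mean.

For the upper bound, we construct trial spaces of fixed finite dimension, depending on a parameter $r$, whose penalized minima converge to the value as $r\to0$. The error is a quotient of two solutions of linear differential equations in $r$. The asymptotic theory of such equations then converts convergence into a rate. The construction uses two classical ideas, flat outputs [4] and Goh's transformation [1, 5]. Diophantine conditions like those in our counterexample are familiar from pointwise control of the heat equation [2]; here they occur in a finite-dimensional system.

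Section 2 collects the tools, and Section 3 proves the logarithmic bound. Section 4 contains the small-divisor family. Section 5 shows that the bound is sharp and that it fails for $C^\infty$ coefficients.

## 2 Preliminaries

The letters $K,c$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Kg$. A function is *meromorphic on $[t,T]$* if it is a quotient of functions that are real-analytic near $[t,T]$. Such functions form a field, and each nonzero one has finitely many zeros and poles in $[t,T]$.

Section 3 uses the following hypotheses.

**(H1)** All coefficients in (1.1)–(1.2) are real-analytic in a neighborhood of $[t,T]$.

**(H2)** Equation (1.3) has a strongly regular solution on $[t,T]$.

Write $\hat A=A+\bar A$, and likewise for the other coefficients. Put
$$y=\mathbb E[X],\qquad w=\mathbb E[u],\qquad z=X-y,\qquad v=u-w.$$
Then

$$
\dot y=\hat Ay+\hat Bw,\qquad dz=(Az+Bv)ds+(Cz+Dv+\hat Cy+\hat Dw)dW.\tag{2.1}
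$$

The cost is the expected quadratic cost of $(z,v)$ with weights $G,Q,S,R$, plus the quadratic cost of $(y,w)$ with weights $\hat G,\hat Q,\hat S,\hat R$. Hatted and unhatted coefficients can be prescribed independently.

Given a solution $P$ of (1.3), set $\Theta=-\Sigma_0^{-1}(B^\top P+D^\top PC+S)$. For $y(t)=x$, define

$$
\begin{aligned}
\bar J(t,x;w)=\langle\hat Gy(T),y(T)\rangle+\int_t^T\big[&\langle\hat Qy,y\rangle+2\langle\hat Sy,w\rangle+\langle\hat Rw,w\rangle\\
&+\langle P(\hat Cy+\hat Dw),\hat Cy+\hat Dw\rangle\big]ds.
\end{aligned}
$$

The next identity is the completion of squares from [12, Sections 4–5], with a singular endpoint allowed.

**Lemma 2.1.** *Let $P$ be continuous on $[t,T]$ and solve (1.3) on $(t,T]$, with $\Sigma_0>0$ on $(t,T]$. Then, for all $\xi$ and $u$,*

$$
J(t,\xi;u)=\mathbb E\langle P(t)z(t),z(t)\rangle+\mathbb E\int_t^T\langle\Sigma_0(v-\Theta z),v-\Theta z\rangle ds+\bar J(t,\mathbb E[\xi];w).\tag{2.2}
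$$

*Proof.* Apply Itô's formula to $\langle Pz,z\rangle$ on $[t',T]$, where $t'>t$, and use (1.3). The cross term $\langle P(Cz+Dv),\hat Cy+\hat Dw\rangle$ has mean zero, because $z$ and $v$ do. As $t'\downarrow t$, the integral containing $\Sigma_0$ converges monotonically, and the other terms converge by continuity. ∎

We shall use the Hukuhara–Turrittin theorem in the following form; see [16, §19] and [11, Chapters 3 and 7].

**Theorem 2.2.** *Let $H(r)$ be a square matrix, meromorphic at $r=0$. On some interval $(0,r_0]$, the system $Y'=HY$ has a complex fundamental matrix*

$$
U(r)\,r^{L}\,e^{q(r)}\tag{2.3}
$$

*with the following properties, for some integer $d\ge1$.*

(i) *The matrix $q$ is diagonal, and its entries $q_j$ are polynomials in $r^{-1/d}$ without constant term. The constant matrix $L$ commutes with $q(r)$.*

(ii) *As $r\downarrow0$, $U$ is asymptotic to a formal Laurent series $\hat U$ in $r^{1/d}$ with $\det\hat U\ne0$, and $\hat Ur^Le^q$ solves the system formally.*

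**Lemma 2.3.** *Let $H$ be meromorphic on $[a,b]$, with no pole except possibly at one endpoint. There are $K,N$ such that every solution of $\dot Y=HY$ on $(a,b)$ satisfies, for small $r$,*

$$
\max_{[a+r,\,b-r]}|Y|\le Kr^{-N}\big(|Y(a+r)|+|Y(b-r)|\big).
$$

*Proof.* After a translation and possibly a reflection, the exceptional endpoint is $a=0$. Continue (2.3) to $(0,b]$. The matrix $U(s)s^L$ and its inverse are bounded by a constant times a power of $1/s$. Each $\operatorname{Re}q_j$ is the sum of a monotone function and a bounded function on $(0,b]$. Hence
$$|e^{q_j(s)}|\le K\big(|e^{q_j(r)}|+|e^{q_j(b-r)}|\big),\qquad r\le s\le b-r.$$
Apply this to each component of $s^{-L}U(s)^{-1}Y(s)$. ∎

Let $\mathcal D$ be the set of germs at $0^+$ that satisfy a nontrivial homogeneous linear differential equation with coefficients meromorphic at $0$. Equivalently, the germ and its derivatives span a finite-dimensional space over the meromorphic germs.

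It follows that $\mathcal D$ is closed under sums, products, derivatives, primitives and the substitutions $r\mapsto r+r^N$. It contains the meromorphic germs and all components of solutions of the systems in Theorem 2.2. Its elements are analytic for small $r>0$.

The following lemma is the source of the logarithm.

**Lemma 2.4.** *Let $g,h\in\mathcal D$ with $h\neq0$. Suppose that, for each $\delta>0$, $|g|\le\delta|h|$ near $0$. Then there is $K$ such that, for every small $\tau>0$, some $r\in[\tau,\sqrt\tau]$ satisfies*

$$
h(r)\ne0,\qquad \Big|\frac{g(r)}{h(r)}\Big|\le\frac K{\log(1/\tau)}.
$$

*Proof.* Call $e^{p(r)}r^a(\log\frac1r)^k$ a *monomial* if $p$ is a real polynomial without constant term in some $r^{-1/d}$, $a\in\mathbb R$ and $k\in\mathbb Z$. Monomials form a group. Each monomial other than $1$ tends to $0$ or to $\infty$. Since $k$ is an integer, a monomial that tends to $0$ is $O(1/\log\frac1r)$.

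Apply Theorem 2.2 to the companion system of an equation for $h$, and group the terms with equal $q_j$. Each group that is present corresponds to a nonzero formal solution. The first component of this solution is nonzero, because the other components are its derivatives. Thus $h$ is a sum, over distinct $q_j$, of terms

$$
e^{q_j(r)}r^{a_j}\big(\log\tfrac1r\big)^{k_j}\Big(\sum_b c_{j,b}\,r^{ib}+o(1)\Big).
$$

Each inner sum is finite and nontrivial, and the exponents $b$ are real. Keeping the largest monomial $\mathfrak m_h$, we obtain

$$
h(r)=\mathfrak m_h(r)\Big(\sum_{l}c_le^{i\theta_l(r)}+o(1)\Big),\qquad c_l\ne0.\tag{2.4}
$$

The phases $\theta_l$ are distinct and have the form $\operatorname{Im}q_j+b\log r$.

Use the variable $x=\log\frac1r$. For $l\ne l'$, the derivative of $\theta_l-\theta_{l'}$ is either a nonzero constant, or eventually monotone and unbounded. Integration by parts shows that the integrals of $e^{i(\theta_l-\theta_{l'})}$ over $[x/2,x]$ stay bounded as $x\to\infty$. The mean square of the sum in (2.4) over $[x/2,x]$ therefore tends to $\sum|c_l|^2>0$.

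Consequently $|h|\le K\mathfrak m_h$ near $0$, and every interval $[\tau,\sqrt\tau]$ with $\tau$ small contains a point where $|h|\ge c\,\mathfrak m_h$. We may assume $g\ne0$, and then the same holds for $g$.

At points where $|g|\ge c\,\mathfrak m_g$, the hypothesis gives $\liminf\mathfrak m_g/\mathfrak m_h=0$. Hence $\mathfrak m_g/\mathfrak m_h=O(1/\log\frac1r)$. Now take $r\in[\tau,\sqrt\tau]$ with $|h(r)|\ge c\,\mathfrak m_h(r)$. ∎

## 3 A Logarithmic Bound for the Perturbed Values

Finiteness at one pair $(t,\xi)$ forces the quadratic part of the cost to be nonnegative, so $u^*_\varepsilon$ is then well defined.

**Theorem 3.1.** *Let (H1)–(H2) hold, and let Problem (MF-LQ) be finite at $(t,\xi)$. There is a constant $K$, depending on the coefficients and on $(t,\xi)$, such that*

$$
0\le J(t,\xi;u^*_\varepsilon)-V(t,\xi)\le V_\varepsilon(t,\xi)-V(t,\xi)\le\frac K{\log(1/\varepsilon)},\qquad0<\varepsilon\le\tfrac12.\tag{3.1}
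$$

*In particular, for every small $\delta>0$, some control $u$ satisfies $J(t,\xi;u)\le V(t,\xi)+\delta$ and $\|u\|^2\le e^{K/\delta}$.*

The proof reduces to a deterministic functional of the form

$$
F(w)=\int_t^T\Big[\Big\langle M\binom yw,\binom yw\Big\rangle+2\langle\rho,w\rangle\Big]ds,\qquad\dot y=B_0w,\quad y(t)=0.\tag{3.2}
$$

Here $w\in L^2(t,T;\mathbb R^m)$, and $M=M^\top$, $\rho$, $B_0$ are real-analytic near $[t,T]$. In the next two lemmas we assume that $F_*=\inf F>-\infty$.

Replace the state space by the span of the ranges of all the matrices $B_0(s)$. By analyticity, $\int_IB_0B_0^\top ds>0$ for every nondegenerate interval $I$. Thus any two states can be joined on $I$ by a smooth trajectory.

**Lemma 3.2.** *There are a finite set $\mathcal Z\subset[t,T]$ containing $t,T$, integers $0\le m'\le m$ and $k_1,\dots,k_{m'}\ge0$, and linear differential operators $\mathcal P,\mathcal Q$ such that the following hold on each open interval in $[t,T]\setminus\mathcal Z$.*

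(i) *The map $f\mapsto(y,w)=\mathcal Pf$ is a bijection from smooth $\mathbb R^m$-valued functions onto smooth solutions of $\dot y=B_0w$. Its inverse is $\mathcal Q$.*

(ii) *Write $f=(\varphi,\zeta)\in\mathbb R^{m'}\times\mathbb R^{m-m'}$. Up to the total derivative of a polynomial in finitely many derivatives of $f$, the integrand in (3.2) equals*
$$\Lambda(\varphi)+2\langle\tilde\rho,\varphi\rangle,$$
*where $\Lambda$ is a quadratic form in the variables $\varphi_j^{(i)}$, $0\le i\le k_j$.*

(iii) *The matrix $\Sigma_1$ of $\Lambda$ in the top derivatives $\varphi_j^{(k_j)}$ is positive definite.*

*All coefficients above are meromorphic on $[t,T]$, with poles only in $\mathcal Z$.*

*Proof.* We add to $\mathcal Z$ the finitely many singular points of each transformation used.

*Step 1: Removing the state equation.* Consider a meromorphic linear control system with at least one state variable. Assume that any two states can be joined smoothly on every compact nondegenerate interval avoiding $\mathcal Z$. Some column of the control matrix, say the last, is then not identically zero. A meromorphic change of state coordinates turns it into the last basis vector.

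The last control now occurs only in the last state equation, which we solve for it. The remaining equations form a system with one state variable fewer, in which the old last state variable acts as a control. This system again has $m$ controls and inherits the joining property. Its smooth trajectories correspond bijectively to the old ones through differential operators. Repeating until no state variable remains gives (i).

*Step 2: Reducing the integrand.* Start with $m'=m$, and let $k_j$ bound the order of $f_j$ in the integrand. Integration by parts puts the linear term in the form required in (ii). We repeat this after each substitution below.

If $f$ is smooth with compact support away from $\mathcal Z$, then $\mathcal Pf$ is admissible in (3.2). Therefore

$$
\int[\Lambda(\varphi)+2\langle\tilde\rho,\varphi\rangle]ds\ge F_*,\qquad\text{and hence}\qquad\int\Lambda(\varphi)ds\ge0.\tag{3.3}
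$$

Take $\varphi_j=\lambda^{-k_j}\chi_j(s)\cos(\lambda s-k_j\pi/2)$ with test functions $\chi_j$, and let $\lambda\to\infty$. This shows that $\Sigma_1\ge0$. If $\det\Sigma_1\not\equiv0$, add its zeros to $\mathcal Z$, and (iii) follows.

Otherwise $\Sigma_1\gamma=0$ for a nonzero meromorphic vector $\gamma$. Among the indices with $\gamma_l\not\equiv0$, choose one with maximal $k_l$, and normalize $\gamma_l=1$. Make the invertible substitution

$$
\varphi_j\longmapsto\varphi_j+\gamma_j\varphi_l^{(k_l-k_j)}\qquad(j\ne l,\ \gamma_j\not\equiv0).
$$

It preserves the order bounds. Afterwards, $\varphi_l^{(k_l)}$ occurs in $\Lambda$ only in products with derivatives $\varphi_j^{(i)}$ of order $i<k_j$.

If $k_l\ge1$, integrate these products by parts. For the product with $\varphi_l^{(k_l-1)}$, use $2\varphi_l^{(k_l)}\varphi_l^{(k_l-1)}=\frac d{ds}(\varphi_l^{(k_l-1)})^2$. This lowers $k_l$ by one and keeps the other bounds.

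If $k_l=0$, the integrand is affine in $\varphi_l$. By (3.3), the coefficient of $\varphi_l$ vanishes for every choice of the other components. Thus $\varphi_l$ is absent, and we move it into $\zeta$.

In both cases $\sum_{j\le m'}(k_j+1)$ decreases, so the procedure ends. ∎

Let $F^0$ be the symmetric bilinear form of the quadratic part of $F$. It is nonnegative, since $F_*>-\infty$.

**Lemma 3.3.** *There are integers $k,N'\ge1$ and, for small $r>0$, controls $w_r^1,\dots,w_r^k$ with the following properties.*

(i) *As functions of $r$, the quantities $F^0(w_r^i,w_r^j)$, $\int\langle w_r^i,w_r^j\rangle ds$ and $\int\langle\rho,w_r^i\rangle ds$ belong to $\mathcal D$.*

(ii) *With $E_r=\operatorname{span}\{w_r^1,\dots,w_r^k\}$,*

$$
\mu(r):=\min_{w\in E_r}\big\{F(w)+r^{N'}\|w\|^2\big\}\longrightarrow F_*\qquad\text{as }r\downarrow0.
$$

*Proof. Step 1: The Euler system.* Collect the derivatives $\varphi_j^{(i)}$ with $i<k_j$ in a vector $\eta$, and the top derivatives in a vector $\nu$. Then $\dot\eta=A_1\eta+B_1\nu$ for a constant controllable pair $(A_1,B_1)$. The reduced integrand has the form

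$$
\langle\Upsilon_1\eta,\eta\rangle+2\langle\Gamma_1\eta,\nu\rangle+\langle\Sigma_1\nu,\nu\rangle+2\langle\rho_1,\eta\rangle+2\langle\rho_2,\nu\rangle.
$$

Consider a minimizer on a compact interval avoiding $\mathcal Z$, with $\eta$ fixed at both ends. By the multiplier rule, it has a costate $p$ such that

$$
\dot p=-(A_1^\top p+\Upsilon_1\eta+\Gamma_1^\top\nu+\rho_1),\qquad B_1^\top p+\Gamma_1\eta+\Sigma_1\nu+\rho_2=0.\tag{3.4}
$$

Eliminating $\nu$, we find that $Y=(\eta,p,1)$ satisfies

$$
\dot Y=HY,\qquad\varphi=H_0Y,\tag{3.5}
$$

where $H,H_0$ are meromorphic with poles in $\mathcal Z$.

Now add to $\mathcal Z$ the midpoints between its consecutive points. Lemma 2.3 then applies on every component $(a,b)$ of $[t,T]\setminus\mathcal Z$.

*Step 2: Replacing a control by extremals.* Fix a smooth control $w^\circ$ with compact support in $[t,T]\setminus\mathcal Z$. Let $y^\circ$ be its state, and put $f^\circ=(\varphi^\circ,\zeta^\circ)=\mathcal Q(y^\circ,w^\circ)$. Take $r$ so small that $w^\circ=0$ within distance $2r$ of $\mathcal Z$.

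Call a quantity *moderate* if it is $O(r^{-N_0})$ for an exponent $N_0$ independent of $w^\circ$. The implied constant may depend on $w^\circ$. Each fixed derivative of $f^\circ$ is moderate at distance at least $r/2$ from $\mathcal Z$.

Fix a component $(a,b)$. For $\psi$ with compact support in $(a,b)$ and with each $\psi_j$ in the Sobolev space $W^{k_j,2}$, put

$$
\Delta(\psi)=\int_a^b\big[\Lambda(\varphi^\circ+\psi)-\Lambda(\varphi^\circ)+2\langle\tilde\rho,\psi\rangle\big]ds.
$$

For smooth $\psi$, this is the change in $F$ when $f^\circ$ is replaced by $f^\circ+(\psi,0)$. By mollification, every $\psi$ as above satisfies

$$
\Delta(\psi)\ge-K_0,\qquad K_0=F(w^\circ)-F_*.\tag{3.6}
$$

Restrict $\Delta$ to functions supported in $[a+r,b-r]$. By Lemma 3.2(iii), its quadratic part is coercive up to a compact perturbation, so the associated operator has closed range. By (3.6), the linear part vanishes on the kernel of this operator. Hence there is a minimizer $\psi_r$, and $\Delta(\psi_r)\le0$. On $[a+r,b-r]$ we have $\varphi^\circ+\psi_r=H_0Y_r$, where $Y_r=(\eta_r,p_r,1)$ solves (3.5).

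We claim that $Y_r$ is moderate on $[a+r,b-r]$. The endpoint values of $\eta_r$ are moderate, since they are prescribed by $\varphi^\circ$. For a test function $\chi$ on $(a,b)$, write
$$\Delta(\psi_r+\lambda\chi)=\Delta(\psi_r)+2\lambda\,\ell_r(\chi)+\lambda^2\int_a^b\Lambda(\chi)ds.$$
Since (3.6) holds for every $\lambda$,

$$
\ell_r(\chi)^2\le K_0\int_a^b\Lambda(\chi)ds.\tag{3.7}
$$

Given a unit vector $e$, choose $\chi$ supported within distance $r/2$ of $a+r$, whose derivatives $\chi_j^{(i)}(a+r)$, $i<k_j$, form the vector $e$. A Taylor polynomial times a rescaled cutoff does this with moderate derivatives.

By (3.4), the part of $\ell_r(\chi)$ coming from $s>a+r$ equals $\langle p_r(a+r),e\rangle$. The part coming from $s<a+r$ involves only $\varphi^\circ$ and $\chi$, so it is moderate. Thus (3.7) shows that $p_r(a+r)$ is moderate. The same argument applies at $b-r$, and Lemma 2.3 proves the claim.

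By (3.5), each fixed derivative of $\psi_r$ is now moderate on $(a+r,b-r)$.

*Step 3: The trial spaces.* The identities of Lemma 3.2 involve finitely many derivatives, so they hold for $f\in C^\kappa$ when $\kappa$ is large. Fix such a $\kappa$. Choose a polynomial $\vartheta$ with $\vartheta(0)=0$ and $\vartheta(1)=1$, whose derivatives of orders $1,\dots,\kappa$ vanish at $0$ and $1$.

Let $N\ge2$ be an integer, to be chosen in Step 4. On each component $(a,b)$, define a cutoff $\chi_r$ as follows. It is $0$ outside $[a+r,b-r]$ and $1$ on $[a+r+r^N,b-r-r^N]$. On the two remaining layers it is, respectively,
$$\vartheta\big((s-a-r)/r^N\big)\qquad\text{and}\qquad\vartheta\big((b-r-s)/r^N\big).$$

Choose a state $x_a$ for each $a\in\mathcal Z$, with $x_t=0$. On each component, choose an arbitrary solution $Y$ of $\dot Y=HY$. These data form a finite-dimensional vector space that does not depend on $r$. On $(a,b)$, set

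$$
f=\chi_r\,(H_0Y,0)+(1-\chi_r)\,\mathcal Q(x,0),\qquad(y,w)=\mathcal Pf,\tag{3.8}
$$

where $x=x_a$ on the left half and $x=x_b$ on the right half. Within distance $r$ of any $a\in\mathcal Z$ we have $(y,w)=(x_a,0)$. The pieces therefore join to an admissible pair for (3.2). Let $w_r^1,\dots,w_r^k$ be the controls obtained from a basis of the data.

Split the integrals in (i) at the points of $\mathcal Z$ and at the ends of the layers. Next to $\mathcal Z$, the integrands are analytic and independent of $r$. On every other piece, they are finite sums of terms $r^j\gamma(s)$ with $j\in\mathbb Z$. Here $\gamma$ is a meromorphic function times at most two components of fixed solutions $Y$. A primitive of such a $\gamma$, evaluated at $a+r$, $a+r+r^N$, $b-r-r^N$ or $b-r$, belongs to $\mathcal D$. This proves (i).

*Step 4: Convergence.* In (3.8), take $x_a=y^\circ(a)$ and $Y=Y_r$. Then $f=f^\circ+\chi_r(\psi_r,-\zeta^\circ)$. By Lemma 3.2(ii), the resulting control $w_r\in E_r$ satisfies

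$$
F(w_r)-F(w^\circ)=\sum_{(a,b)}\Delta(\chi_r\psi_r).
$$

The derivatives of $(\psi_r)_j$ of order less than $k_j$ vanish at $a+r$ and $b-r$. On the layers, Taylor's formula therefore bounds its $i$th derivative, for $i\le k_j$, by $r^{N(k_j-i)}$ times a moderate quantity. Also, $\chi_r^{(i)}=O(r^{-Ni})$.

By Leibniz's rule, the integrands of $\Delta(\chi_r\psi_r)$ and $\Delta(\psi_r)$ are $O(r^{-N_1})$ on the layers, with $N_1\ge1$ independent of both $N$ and $w^\circ$. Outside the layers they agree. Taking $N=N_1+1$ and using $\Delta(\psi_r)\le0$, we obtain
$$F(w_r)\le F(w^\circ)+O(r).$$

With $N$ fixed, $\|w_r\|^2=O(r^{-N_2})$ for an integer $N_2\ge0$ independent of $w^\circ$. Put $N'=N_2+1$. Then $\limsup_{r\downarrow0}\mu(r)\le F(w^\circ)$. The controls $w^\circ$ are dense in $L^2$, $F$ is continuous, and $\mu\ge F_*$. This proves (ii). ∎

*Proof of Theorem 3.1.* We first show that a functional (3.2) with $F_*>-\infty$ satisfies

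$$
\inf_w\{F(w)+\varepsilon\|w\|^2\}-F_*=O\big(1/\log(1/\varepsilon)\big).\tag{3.9}
$$

Form the Gram matrix of $w_r^1,\dots,w^k_r$ for the inner product $F^0+r^{N'}\langle\cdot,\cdot\rangle_{L^2}$. Let $\mathbf G(r)$ be a principal submatrix of maximal size whose determinant $h(r)$ is not the zero germ. If there is none, then $\mu\equiv0=F_*$, and (3.9) is trivial.

For small $r$ with $h(r)\ne0$, the selected controls form a basis of $E_r$. Let $\mathbf b(r)$ list their $L^2$ inner products with $\rho$. Then

$$
\mu(r)-F_*=\frac{g(r)}{h(r)},\qquad g=-\mathbf b^\top\operatorname{adj}(\mathbf G)\,\mathbf b-F_*h.
$$

By Lemma 3.3(i), $g,h\in\mathcal D$. The positive zeros of $h$ are isolated, so Lemma 3.3(ii) and continuity give the hypothesis of Lemma 2.4. Apply that lemma with $\tau=\varepsilon^{1/N'}$. It yields $r$ with $r^{N'}\ge\varepsilon$ and $\mu(r)-F_*\le K/\log(1/\varepsilon)$. This proves (3.9).

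Now return to Problem (MF-LQ). By (H1)–(H2), $P$ is analytic near $[t,T]$ and $\Theta$ is bounded. For any deterministic $w\in L^2$, the feedback $u=\Theta z+w$ is admissible and has mean $w$. The usual estimate for (2.1) gives $\|u\|^2\le K(1+\|w\|^2)$.

Write $\bar J(w)=\bar J(t,\mathbb E[\xi];w)$. Lemma 2.1 shows that $\inf\bar J>-\infty$ and

$$
V_\varepsilon(t,\xi)-V(t,\xi)\le K\varepsilon+\inf_w\{\bar J(w)+K\varepsilon\|w\|^2\}-\inf_w\bar J(w).\tag{3.10}
$$

Let $\dot\Phi=\hat A\Phi$, $\Phi(t)=I$, and write the mean state as $\Phi(\mathbb E[\xi]+\tilde y)$. Then $\dot{\tilde y}=\Phi^{-1}\hat Bw$ and $\tilde y(t)=0$. The terminal quadratic term in $\tilde y$ is the integral of its derivative. By Fubini's theorem, the linear terms combine into $2\int\langle\rho,w\rangle ds$ with $\rho$ analytic. Hence $\bar J(w)-\bar J(0)$ has the form (3.2).

Now (3.9)–(3.10) give the last inequality of (3.1) for small $\varepsilon$, and enlarging $K$ covers all $\varepsilon\le\frac12$. The other inequalities are immediate. For the final assertion, take $\varepsilon=e^{-K/\delta}$ and use $\varepsilon\|u^*_\varepsilon\|^2\le V_\varepsilon-V$. ∎

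Theorem 3.1 concerns costs. We do not claim an upper bound for the distance from $u_\varepsilon^*$ to an optimal control.

## 4 Loss of Strong Regularity and Small Divisors

We now show that (H2) cannot be weakened to strong regularity on $[t',T]$ for every $t'>t$. This is so even when the coefficients are constant and $P$ is continuous on $[t,T]$.

Take $[t,T]=[0,1]$, $n=13$, $m=4$ and a parameter $\alpha>0$. We make no claim that these dimensions are minimal. Since $\mathcal F_0$ is trivial, $\xi$ is deterministic and $z(0)=0$.

Write $z=(z_1,z_2,z_3,z_4)\in\mathbb R^4\times\mathbb R^4\times\mathbb R^4\times\mathbb R$. Superscripts denote scalar coordinates of $y,w,\xi$, and $e_1$ denotes a first basis vector. Put

$$
\Xi_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Z_0(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad\theta=\pi-\log s,
$$

$$
\Xi=\operatorname{diag}(\Xi_0,\alpha\Xi_0),\qquad Z(s)=\operatorname{diag}\big(Z_0(\theta),Z_0(\alpha\theta)\big),\qquad\ell=(0,1,0,1)^\top.
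$$

We specify the state equation in the form (2.1):

$$
\begin{cases}
dz_1=v\,ds+\ell w^1dW,\qquad dz_2=z_3\,ds+[2v+(I+\Xi)z_1]dW,\\
dz_3=-2v\,dW,\qquad dz_4=w^1dW,\\
\dot y^2=w^1,\qquad\dot y^3=y^2,\qquad\dot y^4=y^3,\qquad\dot y^i=0\quad(i\ne2,3,4).
\end{cases}\tag{4.1}
$$

The cost is

$$
\begin{aligned}
J(0,\xi;u)={}&\mathbb E\Big\{2\langle Z(1)z_1(1),z_1(1)\rangle+|z_2(1)|^2+4|z_4(1)|^2+\int_0^1\big(|z_1|^2-4|z_4|^2\big)ds\Big\}\\
&+2y^1(1)\big[y^2(1)-2y^3(1)+2y^4(1)\big].
\end{aligned}\tag{4.2}
$$

Only the value $Z(1)$ enters the data, so all coefficients are constant. Let $d_q=\operatorname{dist}(q\alpha,\mathbb Z)$, with the convention $1/0=\infty$.

**Theorem 4.1.** *For every $\alpha>0$, problem (4.1)–(4.2) has the following properties.*

(i) *The cost is convex. Equation (1.3) has a solution on $(0,1]$ that extends continuously to $[0,1]$, and $\Sigma_0(s)=4s^2I$.*

(ii) *The problem is finite at $0$ if and only if*
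$$\sum_{q\ge1}\frac{e^{-8\pi q}}{d_q}<\infty.$$

(iii) *The problem is open-loop solvable at $0$ if and only if*
$$\sum_{q\ge1}\frac{e^{-4\pi q}}{d_q^{3}}<\infty.$$

*Proof.* (i) Define $P$ by

$$
\langle P(s)z,z\rangle=2s\langle Z(s)z_1,z_1\rangle+|z_2+(1-s)z_3|^2+4s|z_4|^2.
$$

It has the required terminal value and extends continuously to $s=0$. Direct calculation gives

$$
Z^2=I,\qquad2s\dot Z=Z\Xi-\Xi Z,\qquad d[z_2+(1-s)z_3]=[2sv+(I+\Xi)z_1]dW.
$$

Hence the drift of $\langle Pz,z\rangle$ plus the running cost equals

$$
\begin{aligned}
&|2sv+(I+\Xi)z_1|^2+2\langle Zz_1,\,2sv+(I+\Xi)z_1\rangle+|z_1|^2+\sigma|w^1|^2\\
&\qquad=|2sv+(I+\Xi+Z)z_1|^2+\sigma|w^1|^2,
\end{aligned}
$$

where

$$
\sigma(s)=2s\langle Z\ell,\ell\rangle+4s=2s\,(2-\cos\theta-\cos\alpha\theta).\tag{4.3}
$$

For $w=0$, this identity says that $P$ solves (1.3), with

$$
\Sigma_0=4s^2I,\qquad\Theta z=\Theta_1z_1,\qquad\Theta_1=-\frac{I+\Xi+Z}{2s}.
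$$

Since $1-2(1-s)+(1-s)^2=s^2$, the last line of (4.2) equals $J(0,\xi;0)+2\xi^1\int_0^1s^2w^1ds$. Lemma 2.1 now gives

$$
J(0,\xi;u)=J(0,\xi;0)+\mathbb E\int_0^14s^2|v-\Theta_1z_1|^2ds+\int_0^1\big(\sigma|w^1|^2+2\xi^1s^2w^1\big)ds.\tag{4.4}
$$

As $\sigma\ge0$, the cost is convex.

By scaling, it suffices to prove (ii) and (iii) at $\xi=e_1$, for which $J(0,e_1;0)=0$. Constants below may depend on $\alpha$.

(ii) Let $f\in L^2(0,1)$ vanish near $0$. Define $u^f$ by $w=fe_1$ and $v=\Theta_1z_1$, with $z=0$ and $v=0$ near $s=0$. This control is admissible, and it makes the middle term of (4.4) vanish.

We have $0<\sigma\le8s$ almost everywhere. Take $f=-s^2/\sigma$ on $\{\sigma\ge\delta\}$ and $f=0$ elsewhere, and let $\delta\downarrow0$. Together with pointwise minimization in (4.4), this gives

$$
V(0,e_1)=-\int_0^1\frac{s^4}\sigma ds.\tag{4.5}
$$

For $q\ge1$, let $I_q$ be the set of $s$ with $|\theta-2\pi q|\le\pi$. These intervals cover $(0,1]$ and have disjoint interiors. On $I_q$ we have $s\asymp e^{-2\pi q}$.

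Write $\theta=2\pi q+x$. The distance from $\alpha\theta$ to $2\pi\mathbb Z$ differs from $2\pi d_q$ by at most $\alpha|x|$. Therefore

$$
2-\cos\theta-\cos\alpha\theta\asymp x^2+d_q^2,\qquad|x|\le\pi,
$$

uniformly in $q$. Since $|ds|=s\,|d\theta|$, we obtain

$$
\int_{I_q}\frac{s^4}\sigma ds\asymp\frac{e^{-8\pi q}}{d_q},\qquad\int_{I_q}\frac{s^3}{\sigma^2}ds\asymp\frac{e^{-4\pi q}}{d_q^3}.\tag{4.6}
$$

The first estimate proves (ii).

(iii) Let $\Psi(s,r)$ be the transition matrix of $\dot x=\Theta_1x$. Under $u^f$,
$$z_1(s)=\int_0^s\Psi(s,r)\ell f(r)dW(r).$$
Itô's isometry gives

$$
\|u^f\|^2=\int_0^1hf^2ds,\qquad h(r)=1+\int_r^1|\Theta_1(s)\Psi(s,r)\ell|^2ds.\tag{4.7}
$$

The matrix $\Xi$ is skew-symmetric, and $0\le I+Z\le2I$. Hence
$$\frac rs|\ell|\le|\Psi(s,r)\ell|\le|\ell|,\qquad r\le s.$$
The two diagonal blocks of $I+\Xi+Z$ are bounded and have determinants $1$ and $\alpha^2$. Thus $|\Theta_1(s)x|\asymp|x|/s$, and consequently $h(r)\asymp1/r$. By (4.6), the series in (iii) converges if and only if

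$$
E_*:=\int_0^1\frac{hs^4}{\sigma^2}ds<\infty.
$$

Suppose that $E_*<\infty$, and let $f_\delta=-(s^2/\sigma)\mathbf 1_{[\delta,1]}$. By linearity and (4.7), the controls $u^{f_\delta}$ form a Cauchy family as $\delta\downarrow0$. Their costs tend to (4.5), so their limit is optimal.

Conversely, let $u^*$ be optimal. By (4.4)–(4.5), it satisfies $w^1=-s^2/\sigma$ and $v=\Theta_1z_1$. For $s\ge\delta>0$,

$$
z_1(s)=\Psi(s,\delta)z_1(\delta)+\int_\delta^s\Psi(s,r)\ell w^1(r)dW(r),
$$

and the two terms are uncorrelated. Hence $\|u^*\|^2\ge\int_\delta^1h|w^1|^2ds$. Letting $\delta\downarrow0$ gives

$$
E_*\le\|u^*\|^2<\infty.\tag{4.8}
$$

This proves (iii). ∎

**Remark 4.2.** Let $\beta=\limsup_{q\to\infty}q^{-1}\log(1/d_q)$. At time $0$, the problem is solvable if $\beta<4\pi/3$, finite but not solvable if $4\pi/3<\beta<8\pi$, and not finite if $\beta>8\pi$. In particular, it is solvable for almost every $\alpha$, and it is not finite for any rational $\alpha$.

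Both sets of parameters are dense, and the data depend analytically on $\alpha$. Hence, among convex time-invariant problems of these dimensions, neither finiteness nor solvability at $0$ can be described by finitely many equations and inequalities between globally real-analytic functions of the coefficients.

**Theorem 4.3.** *Let $\omega(\varepsilon)>0$ tend to $0$ as $\varepsilon\downarrow0$.*

(i) *For some $\alpha\in(0,1)$, problem (4.1)–(4.2) is finite at $0$, and*
$$V_\varepsilon(0,e_1)-V(0,e_1)\ge\omega(\varepsilon)\qquad\text{for all small }\varepsilon.$$

(ii) *For some $\alpha\in(0,1)$, the problem is open-loop solvable at $0$, and every optimal control $u^*$ at $(0,e_1)$ satisfies*
$$\|u^*_\varepsilon-u^*\|\ge\omega(\varepsilon)\qquad\text{for all small }\varepsilon.$$

The parameter is supplied by the following lemma.

**Lemma 4.4.** *Let $\lambda>0$ and $j\ge1$, and let $(b_k)_{k\ge1}$ decrease strictly to $0$. There is an irrational $\alpha\in(0,1)$ such that*

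$$
b_k\le\sum_{q\ge k}\Big(\frac{e^{-\lambda q}}{d_q}\Big)^j<\infty,\qquad k\ge1.
$$

*Proof.* Put $m_i=(b_i-b_{i+1})^{1/j}$. Define $\alpha=[0;a_1,a_2,\dots]$ and the denominators $q_i$ of its convergents by $a_1=q_0=q_1=1$ and

$$
a_{i+1}=\lceil m_ie^{\lambda q_i}/q_i\rceil,\qquad q_{i+1}=a_{i+1}q_i+q_{i-1},\qquad i\ge1.
$$

Then $q_i\ge i$ and $m_ie^{\lambda q_i}\le q_{i+1}\le m_ie^{\lambda q_i}+2q_i$. Standard properties of convergents [8] give

$$
\frac1{2q_{i+1}}\le d_{q_i}\le\frac1{q_{i+1}},\qquad d_q\ge d_{q_i}\quad(1\le q<q_{i+1}).
$$

The term with $q=q_i$ is therefore at least $m_i^j$, which gives the lower bound. The terms with $q_i\le q<q_{i+1}$ add up to at most $K(m_i+2q_ie^{-\lambda q_i})^j$, and this is summable in $i$. ∎

*Proof of Theorem 4.3.* Choose $b_k$ decreasing strictly to $0$ such that, for large $k$,
$$b_k\ge\sup\{\sqrt{\omega(\varepsilon)}:\varepsilon\le e^{1-k}\}.$$
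For small $\varepsilon$, let $k=\lceil\log(1/\varepsilon)\rceil$. Then $b_k\ge\sqrt{\omega(\varepsilon)}$, and

$$
\sigma\le8e^{-2\pi(q-1)}\le\varepsilon\quad\text{on }I_q,\qquad q\ge k.\tag{4.9}
$$

We omit the argument $(0,e_1)$ below.

(i) Apply Lemma 4.4 with $(\lambda,j)=(8\pi,1)$. The problem is finite by Theorem 4.1. Since $\|u\|^2\ge\int|w^1|^2ds$, formula (4.4) gives $V_\varepsilon\ge-\int_0^1s^4/(\sigma+\varepsilon)\,ds$. By (4.5), (4.6) and (4.9),

$$
V_\varepsilon-V\ge\int_0^1\frac{s^4}\sigma\,\frac\varepsilon{\sigma+\varepsilon}ds\ge\frac12\sum_{q\ge k}\int_{I_q}\frac{s^4}\sigma ds\ge c\sqrt{\omega(\varepsilon)}.
$$

This exceeds $\omega(\varepsilon)$ for small $\varepsilon$.

(ii) Apply Lemma 4.4 with $(\lambda,j)=(4\pi/3,3)$, so that $E_*<\infty$. Test (1.4) with $u^f$, where
$$f=-\frac{s^2}{\sigma+\varepsilon h}\mathbf 1_{[\delta,1]},$$
and let $\delta\downarrow0$. This gives $V_\varepsilon\le-\int_0^1s^4/(\sigma+\varepsilon h)\,ds$. Since $h\ge1$,

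$$
\|u_\varepsilon^*\|^2\le\frac{V_\varepsilon-V}\varepsilon\le\int_0^1\frac{hs^4}{\sigma(\sigma+\varepsilon)}ds=E_*-\Delta_\varepsilon,\qquad\Delta_\varepsilon=\int_0^1\frac{hs^4}{\sigma^2}\,\frac\varepsilon{\sigma+\varepsilon}ds.
$$

By (4.6), (4.9) and $h\asymp1/s$, we have $\Delta_\varepsilon\ge c\sqrt{\omega(\varepsilon)}$. Using (4.8), we conclude that, for small $\varepsilon$,

$$
\|u^*-u^*_\varepsilon\|\ge\sqrt{E_*}-\sqrt{E_*-\Delta_\varepsilon}\ge\frac{\Delta_\varepsilon}{2\sqrt{E_*}}\ge\omega(\varepsilon).\qquad∎
$$

## 5 Examples

The first example shows that both assertions of Theorem 3.1 are sharp, up to the constant $K$. It is scalar, its coefficients are constant, and its cost is nonnegative.

**Example 5.1.** On $[0,1]$, consider

$$
dX=\mathbb E[u]\,ds+u\,dW,\qquad X(0)=1,
$$

$$
J(0,1;u)=|\mathbb E[X(1)]|^2+\int_0^1\big(\operatorname{var}[X(s)]+\operatorname{var}[u(s)]\big)ds.
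$$

Here $P(s)=1-s$ and $\Sigma_0=2-s$, so (H1)–(H2) hold. The perturbation leaves $P$ unchanged, and $\Theta=0$. Lemma 2.1, applied to the perturbed cost, gives

$$
V_\varepsilon(0,1)=\min_w\Big\{\Big(1+\int_0^1w\,ds\Big)^2+\int_0^1(1-s+\varepsilon)|w|^2ds\Big\}=\frac1{1+\log(1+1/\varepsilon)}.
$$

The weighted integral is the one behind the classical fact that a point in the plane has zero capacity. We find that $V(0,1)=0$ and

$$
u_\varepsilon^*(s)=-\frac{V_\varepsilon}{1-s+\varepsilon},\qquad J(0,1;u^*_\varepsilon)=V_\varepsilon-\frac{V_\varepsilon^2}{1+\varepsilon}\sim\frac1{\log(1/\varepsilon)}.
$$

Now let $u$ be any admissible control with $J(0,1;u)\le\delta$, where $0<\delta<\frac12$. Choose $\varepsilon$ with $V_\varepsilon=2\delta$. From $\delta+\varepsilon\|u\|^2\ge V_\varepsilon$ we obtain

$$
\|u\|^2\ge\delta\big(e^{1/(2\delta)-1}-1\big).
$$

Thus no construction of nearly optimal controls avoids exponential energy. In the terminology of [6], the degree of singularity of this problem is infinite.

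The second example shows that analyticity in (H1) cannot be replaced by smoothness.

**Example 5.2.** Let $(m_j)_{j\ge0}$ be positive and summable. Choose $\chi\in C_c^\infty(\frac12,1)$ with $\int\chi^2=1$, and put

$$
\gamma(s)=e^{-1/(2s)}\sum_{j\ge0}(2^jm_j)^{1/2}\chi(2^js).
$$

Both $\gamma$ and $e^{-1/s}$ extend smoothly to $[0,1]$. Consider the scalar state equation $dX=0$, $X(0)=1$, with cost

$$
J(0,1;u)=\int_0^1\big(\operatorname{var}[u]+e^{-1/s}|\mathbb E[u]|^2+2\gamma\,\mathbb E[X]\,\mathbb E[u]\big)ds.
$$

Here $P=0$ and $\Sigma_0=1$, so (H2) holds. Pointwise minimization gives $V(0,1)=-\sum_jm_j$ and

$$
V_\varepsilon(0,1)-V(0,1)=\int_0^1\gamma^2e^{1/s}\frac{\varepsilon}{e^{-1/s}+\varepsilon}ds\ge\frac12\sum_{j:\,2^j\ge\log(1/\varepsilon)}m_j.
$$

A suitable choice of $(m_j)$ makes the right-hand side tend to zero more slowly than any prescribed rate.

## References

[1] D. J. Clements and B. D. O. Anderson, *Singular Optimal Control: The Linear-Quadratic Problem*, Springer, 1978.

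[2] S. Dolecki, Observability for the one-dimensional heat equation, *Studia Math.* 48 (1973), 291–305.

[3] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[4] M. Fliess, J. Lévine, P. Martin and P. Rouchon, Flatness and defect of non-linear systems: introductory theory and examples, *Internat. J. Control* 61 (1995), 1327–1361.

[5] B. S. Goh, The second variation for the singular Bolza problem, *SIAM J. Control* 4 (1966), 309–325.

[6] M. Guerra and A. Sarychev, Measuring singularity of generalized minimizers for control-affine problems, *J. Dyn. Control Syst.* 15 (2009), 177–221.

[7] A. Jameson and R. E. O'Malley, Jr., Cheap control of the time-invariant regulator, *Appl. Math. Optim.* 1 (1975), 337–354.

[8] A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.

[9] X. Li, J. Sun and J. Yong, Mean-field stochastic linear quadratic optimal control problems: closed-loop solvability, *Probab. Uncertain. Quant. Risk* 1 (2016), Article 2.

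[10] M. Nutz and M. Voss, The convergence rate of stochastic tracking with application to optimal execution, arXiv:2608.29468.

[11] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*, Springer, 2003.

[12] J. Sun, Mean-field stochastic linear quadratic optimal control problems: open-loop solvabilities, *ESAIM Control Optim. Calc. Var.* 23 (2017), 1099–1127. Numbering follows arXiv:1509.02100.

[13] J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, *SIAM J. Control Optim.* 54 (2016), 2274–2308.

[14] J. Sun and H. Wang, Mean-field stochastic linear-quadratic optimal control problems: weak closed-loop solvability, arXiv:1907.01740.

[15] J. Sun, H. Wang and Z. Wu, Mean-field linear-quadratic stochastic differential games, arXiv:2101.00412.

[16] W. Wasow, *Asymptotic Expansions for Ordinary Differential Equations*, Interscience, 1965.

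[17] J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, *SIAM J. Control Optim.* 51 (2013), 2809–2838.

[18] F. Zhang, Z. Yang and Q. Meng, Degenerate stochastic linear-quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.
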